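# Truncated Arithmetic Suffices to Approximate Credal Network Updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

Credal networks describe uncertainty by sets of Bayesian networks, and updating them means optimizing a posterior probability over exponentially many candidates. Mauá, de Campos and Zaffalon proved that this problem has a fully polynomial-time approximation scheme when the treewidth and the number of states per variable are bounded. We give a short proof of their theorem. Run variable elimination keeping only the leading binary digits of each product. On any one Bayesian network, this barely changes the answer. Across all the networks, only polynomially many intermediate tables can then occur, so all of them can be listed. The proof needs no dominance order and no coverings, and its error analysis involves no sets.

*Keywords:* Credal networks, approximation scheme, variable elimination, floating-point arithmetic.

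## 1. Introduction

A credal network [5] attaches to each node of a directed acyclic graph a set of conditional probability tables. When these sets are listed explicitly, the network is called *extensively specified*. Choosing one table per node gives a Bayesian network. Under strong independence, the updating problem asks how large or small a posterior probability can be over all such choices.

The problem is NP-hard even on trees with at most three states per variable [9], and bounded treewidth alone does not make it approximable unless P = NP [3]. Mauá, de Campos and Zaffalon [10, Theorem 11] showed that bounding both the treewidth and the number of states yields a fully polynomial-time approximation scheme (FPTAS).

Their method and its relatives [2, 8, 11] propagate sets of tables and prune each set to a few representatives. One must then show that the pruned sets continue to approximate, or *cover*, the unpruned ones. The shortest complete argument of this kind that we know is the one for influence diagrams in [11], where the objective is not a ratio. Table 1 compares the proofs.

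| proof | problem | sets kept small by | error analysis |
|---|---|---|---|
| [2] | MAP assignment | pruning | induction over a tree decomposition |
| [10] | credal updating | pruning pairs of tables | three inductions on coverings |
| [11] | influence diagrams | pruning | induction on coverings, by subtree size |
| here | credal updating | removing duplicates | one invariant of a single Bayesian network |

Table 1: Approximation schemes for bounded treewidth and bounded number of states.

In this paper, we move the approximation into the arithmetic. This splits the theorem into two elementary facts. First, truncated arithmetic evaluates a single Bayesian network accurately. Second, the truncated outputs of all the networks can be enumerated *exactly*. An optimal network therefore has the same truncated output as one on our list, and we never have to compare a pruned set with an unpruned one.

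The ingredients are known. Propagating sets of tables is a standard technique [4]. Our counting step is the geometric-grid count of Papadimitriou and Yannakakis [12], also used in [10], expressed in binary digits. The accuracy of subtraction-free floating-point computation is classical [7] and has been studied for Bayesian networks [14]. The closest work in method is that of Rizzi and Tomescu [13], who build on Denise and Zimmermann [6]. They simplified the FPTAS for counting knapsack solutions by truncating numbers and bounding list lengths by the number of short floating-point values. Our contribution is to use this device to separate the error analysis of credal updating from its optimization.

We review variable elimination and truncation (Section 2), state the updating problem (Section 3), and evaluate a single network with integers (Section 4). The theorem is proved in Section 5, and Section 6 concludes.

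## 2. Background

### 2.1. Variable Elimination

Let $\mathcal U$ be a set of $n$ variables. Each variable $X$ has a finite set of states $\Omega_X$, and $\Omega_x=\prod_{X\in x}\Omega_X$ for $x\subseteq\mathcal U$. A *potential* with *scope* $x$ is a nonnegative function on $\Omega_x$. Products and inequalities of potentials are pointwise. We write $\sum_X f$ for the result of summing $X$ out of $f$, and $|f|$ for the sum of all entries of $f$.

Fix $Q\in\mathcal U$ and a list of $n$ potentials whose scopes cover $\mathcal U$. Variable elimination modifies the list by two kinds of steps.

- **(P)** Replace two potentials by their product.
- **(S)** Replace $f$ by $\sum_X f$, where $X\ne Q$ is in the scope of $f$ and in no other scope on the list.

The *value* $Z$ of a list is the product of its members, with every variable of that product except $Q$ summed out. By distributivity, neither step changes $Z$.

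A *schedule* is a sequence of steps that leaves a single potential with scope $\{Q\}$, which must then be $Z$. It has $n-1$ steps of each kind, and its validity depends only on the initial scopes.

A *tree decomposition* of the scopes is a tree whose nodes carry subsets of $\mathcal U$, called *bags*. Each scope must lie in some bag, and the bags containing any given variable must form a connected subtree. The *width* is the largest bag size minus one. The following standard fact is included for completeness.

**Lemma 1.** *From a tree decomposition of width at most $w$, one obtains in polynomial time a schedule in which every scope has at most $w+1$ variables.*

*Proof.* Root the tree at a bag containing $Q$, and place each potential in a bag containing its scope. Visit the bags, children first. At a non-root bag that holds potentials, multiply them two at a time, sum out of the result the variables absent from the parent bag, and move it to the parent. Each variable summed out belongs only to the current bag and to bags below it, which no longer hold potentials. So it is not $Q$ and occurs in no other potential. At the root, multiply the remaining potentials and sum out all variables but $Q$. Every scope formed lies in a bag. □

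### 2.2. Truncation

Fix an integer $t\ge 1$ and put $\alpha=1+2^{-t}$. For an integer $a\ge0$, obtain $\langle a\rangle$ by keeping the $t+1$ leading binary digits of $a$ and setting the others to zero. If $a<2^{t+1}$, then $\langle a\rangle=a$. Otherwise $\langle a\rangle=c\,2^s$ with $2^t\le c<2^{t+1}$ and $a<(c+1)2^s$. In both cases,

$$\langle a\rangle\le a\le\alpha\langle a\rangle. \tag{1}$$

The *truncated run* of a schedule on integer-valued potentials applies $\langle\cdot\rangle$ to every entry of each product formed in a step (P). The *exact run* does not.

**Lemma 2.** *If the exact run outputs $f$ and the truncated run outputs $g$, then $g\le f\le\alpha^n g$.*

*Proof.* Follow the value $Z$ of the list through the truncated run. It starts at $f$, ends at $g$, and changes only at truncations. Each entry of $Z$ is a sum of products of nonnegative numbers, and truncating one potential affects one factor of each product. Hence (1) gives $Z_{\rm new}\le Z_{\rm old}\le\alpha Z_{\rm new}$. There are fewer than $n$ truncations. □

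## 3. Credal Networks

### 3.1. Definitions

An extensively specified credal network consists of a directed acyclic graph on $\mathcal U$ and, for each variable $X$, a finite nonempty set $K_X$ of conditional probability tables for $X$ given its parents. The scope of these tables is the *family* of $X$, that is, $X$ together with its parents. All entries are listed as fractions of binary integers, and $b$ denotes the length of the input in bits.

A *selection* $\theta$ chooses a table $\theta_X\in K_X$ for every $X$. It defines the joint distribution $p_\theta=\prod_X\theta_X$. The *strong extension* $S$ is the convex hull of these distributions.

As usual, the *treewidth* of the network is that of its moral graph, in which two variables are adjacent when they share a family. The tree decompositions of this graph are exactly those of the families. We use one external algorithm, due to Bodlaender [1]: for fixed $w$, given a graph of treewidth at most $w$, it finds a tree decomposition of width at most $w$ in linear time.

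### 3.2. Belief Updating

Let $\mathbf q$ be a state of the query variable $Q$, and let the evidence $\mathbf e$ assign states to some of the other variables. As in [10], we assume $p(\mathbf e)>0$ for all $p\in S$. The *upper posterior probability* is

$$\overline p(\mathbf q|\mathbf e)=\max_{p\in S}p(\mathbf q|\mathbf e).$$

For a mixture $p=\sum_\theta\lambda_\theta p_\theta$, the number $p(\mathbf q|\mathbf e)$ is the average of the numbers $p_\theta(\mathbf q|\mathbf e)$ with weights $\lambda_\theta p_\theta(\mathbf e)/p(\mathbf e)$. The maximum is therefore attained at a selection, and so is the minimum.

## 4. Exact Inference

Fix a schedule for the families. We first evaluate a single selection using integers only.

The *integer form* of a table $\theta_X$ is obtained by multiplying it by the product $D(\theta_X)$ of its denominators and, if $X$ is observed, setting to zero the entries that disagree with the observed state of $X$. Let $f_\theta$ and $g_\theta$ be the outputs of the exact and truncated runs on the integer forms of the tables of $\theta$. With $D_\theta=\prod_X D(\theta_X)$, we have $f_\theta=D_\theta\,p_\theta(Q,\mathbf e)$, and so

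$$p_\theta(\mathbf q|\mathbf e)=\frac{f_\theta(\mathbf q)}{|f_\theta|}. \tag{2}$$

Every entry in the exact run is a sum of at most $|\Omega_{\mathcal U}|$ terms. Each term uses at most one entry from each integer form, and so is at most $D_\theta$. We have $D_\theta\le2^b$ because the denominators occupy separate parts of the input. We also have $|\Omega_{\mathcal U}|\le2^{\sum_X|\Omega_X|}\le2^b$. Since truncation only lowers entries,

$$\text{every entry in either run is an integer between }0\text{ and }4^b. \tag{3}$$

## 5. FPTAS

Let $0<\epsilon\le1$; a larger $\epsilon$ can be replaced by $1$. Take the least integer $t$ with $2^t\ge4n/\epsilon$, so that

$$\alpha\le1+\frac{\epsilon}{4n}\qquad\text{and}\qquad 2^{t+1}<\frac{16n}{\epsilon}.$$

The following procedure carries out the truncated runs of all selections at once.

> **Algorithm 1: Truncated Variable Elimination**
>
> 1. Find a tree decomposition and the schedule of Lemma 1.
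> 2. For each $X$, form the set of integer forms of the tables in $K_X$. Label each member with a table it came from.
> 3. Follow the schedule on this list of sets. A step (P) replaces $F$ and $G$ by $\{\langle fg\rangle:f\in F,\ g\in G\}$. A step (S) replaces $F$ by $\{\sum_X f:f\in F\}$. Each result is labeled with all the tables in the labels of its operands. If a result is obtained more than once, store one copy with its label.
> 4. The labels in the final set are selections. Evaluate each by (2), and return the best one together with its posterior probability.

**Theorem 3.** *Fix $w$ and $k$. On networks of treewidth at most $w$ with at most $k$ states per variable, Algorithm 1 runs in time polynomial in $b$ and $1/\epsilon$. It returns a selection $\theta$ with*

$$\frac{\overline p(\mathbf q|\mathbf e)}{1+\epsilon}\le p_\theta(\mathbf q|\mathbf e)\le\overline p(\mathbf q|\mathbf e).$$

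*Proof.* We begin with the running time. By (3), every truncated entry has the form $c\,2^s$ with integers $0\le c<2^{t+1}$ and $0\le s<2b$. It thus has fewer than $32nb/\epsilon$ possible values. The potentials in a set share one scope and have at most $k^{w+1}$ entries. Hence a set produced by (P) has at most

$$N=(32nb/\epsilon)^{k^{w+1}}$$

members. The initial sets have at most $b\le N$ members, and (S) never enlarges a set. So each of the $2n-2$ steps forms at most $N^2$ potentials, with $O(b)$-bit entries, and sorts them to remove duplicates. The final evaluation takes at most $N$ exact runs. As $n\le b$, the total time is polynomial.

We turn to accuracy. Each set on the list consists of exactly the potentials that occupy its position in the truncated runs of the selections, and each label produces its potential. This holds initially and is preserved by (S). It is preserved by (P) because the two operands are built from the tables of disjoint sets of nodes, which can be chosen independently. The final set is therefore $\{g_\theta:\theta\text{ a selection}\}$.

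Let $\theta^*$ be an optimal selection, let $g=g_{\theta^*}$, and let $\theta$ be the label of $g$ in the final set. Then $g_\theta=g$ as well. By Lemma 2, both $f_{\theta^*}$ and $f_\theta$ lie between $g$ and $\alpha^ng$. In particular $|g|>0$, and

$$p_{\theta^*}(\mathbf q|\mathbf e)=\frac{f_{\theta^*}(\mathbf q)}{|f_{\theta^*}|}\le\alpha^n\frac{g(\mathbf q)}{|g|}\le\alpha^{2n}\frac{f_\theta(\mathbf q)}{|f_\theta|}=\alpha^{2n}p_\theta(\mathbf q|\mathbf e). \tag{4}$$

Finally, $\alpha^{2n}\le\exp(\epsilon/2)\le1+\epsilon$. The returned selection is at least as good as $\theta$, and no selection exceeds $\overline p(\mathbf q|\mathbf e)$. □

This completes the proof of the main result. The next two remarks are not needed for it.

**Remark 4 (lower probabilities).** Inequality (4) holds for any two selections with the same truncated output. Hence the label with the smallest posterior approximates the lower posterior probability within a factor $1+\epsilon$. The final set does not depend on $\mathbf q$, so one propagation gives both bounds for every state of $Q$.

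**Remark 5 (the original procedure).** The invariant in Lemma 2 also validates the particular procedure of [10]. That procedure propagates $m$ sets of pairs of potentials, one component for $\mathbf q$ and one for its complement. After each product, it keeps one representative among the pairs whose entries have the same zeros and the same values of $\lfloor\log_\alpha(\cdot)\rfloor$. Take $\alpha=1+\epsilon/(4m)$; the error analysis in [10] writes $n$ for the number $m$ of input sets.

Regard a pair as one potential with an extra binary variable, which plays the role of $Q$. Let $\mathcal Z$ be the set of values $Z$ obtained by choosing one member from each set on the list. Products and sums leave $\mathcal Z$ unchanged. A pruning can only shrink $\mathcal Z$, and every lost value is entrywise within a factor $\alpha$ of a surviving one: exchange the discarded potential for its representative. There are $m-1$ prunings. So all final pairs are feasible, and the best has posterior within a factor $\alpha^{2m}\le1+\epsilon$ of the optimum.

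For the running time, let $D\le2^b$ be the product of all denominators in the input. Every entry is a multiple of $1/D$ and is at most $2^b$. Entries therefore have $O(b)$ bits and fall into $O(bm/\epsilon)$ classes. With scopes and state spaces of bounded size, the pruned sets have polynomial size.

## 6. Conclusion

For bounded treewidth and a bounded number of states, exhaustive variable elimination on a credal network becomes an FPTAS once its products are cut to $O(\log(n/\epsilon))$ significant bits. Accuracy follows from a statement about one Bayesian network, and efficiency from counting short numbers. As in [10], the degree of the polynomial grows with the size of the largest table, here at most $k^{w+1}$. The gain is in the simplicity of the proof, and we make no claim about practical speed.
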